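\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\CVaR}{CVaR}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\allowdisplaybreaks

\title{Lower Bounds for Black-Litterman Updates\\ when Stock Returns are a Mixture of Normals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how well investor views can be reconciled with the market equilibrium when returns are a mixture of $m$ normals and risk is measured by the Conditional Value-at-Risk (CVaR). Kocuk and Cornu\'ejols pose this as a least squares problem in the regime means, and make it linear by replacing CVaR with a surrogate. We keep the exact CVaR and compare updates by the resulting least squares objective. The surrogate update has no finite approximation factor. We give an update that is in closed form, apart from one quantile, and whose factor is linear in $m$ and in a condition number $\kappa$ of the mixture, up to logarithmic terms. We then show that this dependence on $\kappa$ is optimal in two senses. With two regimes, two assets and strong confidence in the equilibrium, every update that is continuous in the views has factor $\Omega(\kappa)$. When $m$ and the CVaR level are part of the input, the factor $\kappa^{1-\epsilon}$ is NP-hard to achieve. If, in addition, the equilibrium is a penalty and not a hard constraint, it is NP-hard to tell which of two assets receives 99\% of the exact Black-Litterman portfolio. In the penalized form, inputs of length $\mathcal L$ can be solved to high accuracy in time $\mathcal L^{O(m)}$, and the Exponential Time Hypothesis excludes an exponent $o(m)$.
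\end{abstract}

\section{Introduction}

An investor who builds a portfolio has two sources of information about mean returns: her own estimates, and the portfolio held by the market. The model of \citet{bl} combines them through a closed-form update, which is continuous in the estimates and cheap to compute. \citet{bgp} interpret this update as inverse optimization: one looks for means that are close to the views and under which the market portfolio is close to optimal.

\citet{kc} carry this approach over to CVaR minimization when returns are a mixture of normals, so that there is one mean vector for each market regime. The forward problem is convex, but its optimality conditions are nonlinear in the regime means, and the authors consider a closed-form solution of the inverse problem very unlikely. They therefore invert a surrogate, the sum of the CVaRs of the regimes at adjusted levels. They bound the error of the surrogate in the forward problem, but give no guarantee for the update. They also observe that the update need not return the market portfolio when the equilibrium is fully trusted. This leaves open how good an update can be.

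Related work does not settle this question. \citet{lb} and \citet{hu} give convex formulations of forward problems under normal mixtures. \citet{pp} extend the Black-Litterman (BL) model to continuous distributions, and \citet{gpp} study uniqueness in its scenario version. In these two papers the inverse problem recovers a single location vector, while the shape of the distribution stays fixed. Moving several regime means changes the shape, which is the source of the difficulty here. Other inverse problems are known to be NP-hard, for instance those with a prescribed optimal value \citep{ag} or with noisy observed decisions \citep{ass}. We are not aware of an earlier guarantee or lower bound for the BL problem under a mixture.

Our results are stated for the least squares objective of \citet{kc}, with the exact CVaR in place of the surrogate. Below, $\alpha\le1/2$ is the CVaR level, a small $\tau$ expresses strong confidence in the equilibrium, $\kappa$ measures how different the regimes are, and $\varsigma\le\sqrt\kappa$ is the largest ratio between the market volatilities of two regimes.
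\begin{enumerate}
\item The surrogate update has no finite approximation factor (Proposition~\ref{p:linear}). We give a closed-form update that makes the market portfolio optimal at $\tau=0$ and has factor $O(m\kappa\ln^2(\varsigma/\alpha))$ (Propositions~\ref{p:cf} and~\ref{p:upper}).
\item For two regimes with fixed probabilities, fixed $\alpha$ and bounded $\varsigma$, the best factor of an update that is continuous in the views is $\Theta(1+\min\{\kappa,1/\tau\})$. Our update attains this order (Propositions~\ref{p:upper} and~\ref{p:cont}).
\item Let $m$ and $\alpha$ be part of the input. For each fixed $\tau\ge0$, no polynomial-time update has factor $\kappa^{1-\epsilon}$ unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{p:np}). For each fixed $\tau>0$, even the dominant asset of the exact BL portfolio is NP-hard to identify (Proposition~\ref{p:port}).
\item For $\tau>0$ and fixed $m$, the exact problem can be solved to high accuracy in polynomial time. The degree of the polynomial is $O(m)$, and this is optimal under the Exponential Time Hypothesis (Propositions~\ref{p:alg} and~\ref{p:eth}).
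\end{enumerate}

We proceed as follows. Section~\ref{s:model} formulates the exact problem, and Section~\ref{s:cf} develops the closed-form update. Section~\ref{s:lower} proves the lower bounds on the approximation factor. Section~\ref{s:fixed} treats a fixed number of regimes, and Section~\ref{s:end} closes with some remarks.

\section{The Inverse Problem under the Mixture Distribution}\label{s:model}

\subsection{Exact Formulation}

The return vector $r\in\R^n$ has distribution $\mathrm N(\mu^i,\Sigma^i)$ with probability $\rho_i>0$, for $i=1,\dots,m$, where $\Sigma^i\succ0$. Portfolios are nonnegative and sum to one. An \emph{instance} consists of the $\rho_i$ and $\Sigma^i$, the views $\hat\mu=(\hat\mu^1,\dots,\hat\mu^m)$, a market portfolio $\bar x>0$, and numbers $\alpha\in(0,1/2]$ and $\tau\ge0$. The covariance matrix of the mixture under the views is
\begin{equation}\label{e:cov}
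\hat\Sigma=\sum_i\rho_i\big(\Sigma^i+(\hat\mu^i-\bar\mu)(\hat\mu^i-\bar\mu)^T\big),\qquad \bar\mu=\sum_i\rho_i\hat\mu^i .
\end{equation}
We write $\|z\|_A=\sqrt{z^TA^{-1}z}$, $\rho_{\min}=\min_i\rho_i$, $e$ for the vector of ones, and $\phi,\Phi$ for the standard normal pdf and cdf.

Given means $\mu=(\mu^1,\dots,\mu^m)$, let $q$ be the $\alpha$-quantile of the market return $r^T\bar x$. We call the event $\{r^T\bar x\le q\}$ the \emph{tail}. Put $\nu_i=\bar x^T\mu^i$, $\sigma_i^2=\bar x^T\Sigma^i\bar x$, $b^i=\Sigma^i\bar x/\sigma_i$, and
\[
t_i=\frac{q-\nu_i}{\sigma_i},\qquad \theta_i=\frac{\rho_i\Phi(t_i)}{\alpha},\qquad p_i=\frac{\rho_i\phi(t_i)}{\alpha}.
\]
Thus $\theta_i$ is the probability of regime $i$ given the tail, and $\sum_i\theta_i=1$. A hat on these quantities means that $\mu=\hat\mu$. By \citet{ru},
\begin{equation}\label{e:ru}
\CVaR_\alpha(r^Tx)=\min_{s\in\R}\Big\{-s+\frac1\alpha\E\,(s-r^Tx)_+\Big\}.
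\end{equation}
Differentiating gives the well-known expression for the gradient at $\bar x$ \citep{tasche}, which here reads
\begin{equation}\label{e:grad}
g(\mu)=-\E[r\mid\text{tail}]=\sum_i\big(p_ib^i-\theta_i\mu^i\big).
\end{equation}
Adding a vector $z$ to every regime mean leaves $t$ unchanged and replaces $g$ by $g-z$. Since CVaR is convex and $\bar x>0$, the market portfolio minimizes CVaR if and only if $g(\mu)\in\R e$. In that case we call $\mu$ an \emph{equilibrium}.

\begin{dfn}
The exact BL problem is to minimize
\begin{equation}\label{e:F}
F(\mu)=\min_{\lambda\in\R}\frac1\tau\|g(\mu)-\lambda e\|_{\hat\Sigma}^2+V(\mu),\qquad V(\mu)=\sum_i\|\mu^i-\hat\mu^i\|_{\Sigma^i}^2 .
\end{equation}
For $\tau=0$, the first term is $0$ at equilibria and $+\infty$ elsewhere. The optimal value is $F^*$. An \emph{exact BL portfolio} is a portfolio that minimizes CVaR under an optimal $\mu$. An \emph{update} assigns means $\mu$ to each instance. It has \emph{factor} $\gamma$ on a set of instances if $F(\mu)\le\gamma F^*$ on all of them.
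\end{dfn}

The minimum is attained because $F$ is lower semicontinuous and coercive. For $m=1$, problem \eqref{e:F} is the normal model in Section 4.2.1 of \citet{kc}. Their mixture model in Section 4.2.2 is \eqref{e:F} with $g$ replaced by the gradient of the surrogate, which requires $\alpha<\rho_{\min}$.

\begin{dfn}
The \emph{contrast} $\kappa$ of an instance is the smallest number such that $\Sigma^i\preceq\kappa\Sigma^j$ and $\|\hat\mu^i-\hat\mu^j\|^2_{\Sigma^j}\le\kappa$ for all $i,j$. Its \emph{volatility ratio} is $\varsigma=\max_{i,j}\sigma_i/\sigma_j$.
\end{dfn}

\subsection{Linear Equilibrium Equations}

The surrogate leads to an equation $\sum_i\mu^i+\lambda e=\tilde\mu$, where $\tilde\mu$ does not depend on the views. We first show that no equation of this kind can describe the equilibria.

\begin{prop}\label{p:linear}
Let $m,n\ge2$. The set of equilibria is not contained in any hyperplane. Consequently, for all $\rho_i$, $\Sigma^i$, $\bar x$, $\tau$ and $\alpha<\rho_{\min}$, the surrogate update has no finite factor over the possible views.
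\end{prop}
\begin{proof}
Every $\nu\in\R^m$ occurs at an equilibrium: take any $\mu$ with these market means and add $g(\mu)-(\bar x^Tg(\mu))e$ to each $\mu^i$. Suppose that $\sum_i\ell_i^T\mu^i$ is constant on the equilibria. Let $\bar x^Tw=0$ and $i\ne j$. Adding $\theta_jw$ to $\mu^i$ and $-\theta_iw$ to $\mu^j$ preserves $g$, so $\theta_j\ell_i^Tw=\theta_i\ell_j^Tw$. The ratio $\theta_i/\theta_j$ varies with $\nu$, and hence $\ell_i^Tw=0$. Thus the functional depends only on $\nu$, and it must be zero.

It follows that some equilibrium $\hat\mu$ violates the surrogate equation for every $\lambda$. With these views $F^*=0$, but the surrogate update changes the means and has $F>0$.
\end{proof}

\section{A Closed-Form Update}\label{s:cf}

\subsection{Freezing the Tail Weights}

The means with $t=\hat t$ are those for which $\nu_i-\hat\nu_i$ is the same for all $i$. They form an affine subspace $\mathcal A$, on which $g$ is affine. We propose to minimize $F$ over $\mathcal A$. Separating linear from nonlinear unknowns in this way is the idea of variable projection \citep{gp}. Let
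\[
S^i=\Sigma^i-b^i{b^i}^T,\quad a=\sum_i\sigma_i^{-2},\quad \bar b=\sum_i\frac{\hat\theta_ib^i}{\sigma_i},\quad \Omega=\tau\hat\Sigma+\sum_i\hat\theta_i^2S^i+\frac{\bar b\bar b^T}{a}.
\]
Each $S^i$ is positive semidefinite with kernel $\R\bar x$, and $\bar b^T\bar x=1$. Hence $\Omega\succ0$, even for $\tau=0$.

\begin{prop}\label{p:cf}
Let $\pi=\Omega^{-1}(g(\hat\mu)-\lambda e)$, where $\lambda$ is chosen so that $e^T\pi=0$. Then $F$ is minimized over $\mathcal A$ by
\begin{equation}\label{e:cf}
\mu^i_{\rm cf}=\hat\mu^i+\hat\theta_iS^i\pi+\frac{\bar b^T\pi}{a\sigma_i}\,b^i,\qquad i=1,\dots,m .
\end{equation}
This update is continuous in the views. For $\tau=0$, the market portfolio minimizes CVaR under $\mu_{\rm cf}$.
\end{prop}
\begin{proof}
The points of $\mathcal A$ are $\mu^i=\hat\mu^i+(s/\sigma_i)b^i+w^i$ with $s\in\R$ and $\bar x^Tw^i=0$. For such points,
\[
V(\mu)=as^2+\sum_i\|w^i\|^2_{\Sigma^i},\qquad g(\mu)=g(\hat\mu)-s\bar b-\sum_i\hat\theta_iw^i .
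\]
We thus have a convex quadratic program. Its optimality conditions, with a multiplier $\pi$, are $as=\bar b^T\pi$, $w^i=\hat\theta_iS^i\pi$, $e^T\pi=0$ and $g(\mu)-\lambda e=\tau\hat\Sigma\pi$. Substitution gives $\Omega\pi=g(\hat\mu)-\lambda e$ and \eqref{e:cf}. The formula is continuous in $\hat\mu$, and the last condition shows that $\mu_{\rm cf}$ is an equilibrium when $\tau=0$.
\end{proof}

We note that the only nonlinear computation in \eqref{e:cf} is that of the scalar $\hat q$.

\subsection{Approximation Guarantee}

The guarantee rests on a global Lipschitz estimate for $g$. Let $T=\sqrt{2\ln(\varsigma/\alpha)}>1$.

\begin{prop}\label{p:lip}
Suppose that $A\succ0$, $\mu^\circ\in\R^n$ and $Q$ satisfy $\Sigma^i\preceq QA$ and $\|\hat\mu^i-\mu^\circ\|_A^2\le Q$ for all $i$. Then, for every $\mu$,
\[
\|g(\mu)-g(\hat\mu)\|_A\le6T^2\sqrt Q\,\delta,\qquad\text{where }\ \delta=\max_i\|\mu^i-\hat\mu^i\|_{\Sigma^i}.
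\]
\end{prop}
\begin{proof}
For any means, let $Z$ be the market return standardized within its regime. It is standard normal, and $P:=\sum_ip_i=\E[-Z\mid\text{tail}]$. Jensen's inequality gives $\exp(P^2)\le\E[\exp(-PZ)\mid\text{tail}]\le\exp(P^2/2)/\alpha$, so $P\le T$.

Now move from $\hat\mu$ to $\mu$ along a segment in unit time. The numbers $s_i=\dot\nu_i/\sigma_i$ satisfy $|s_i|\le\delta$ by the Cauchy-Schwarz inequality. From $\dot\theta_i=p_i(\dot q/\sigma_i-s_i)$ and $\sum_i\dot\theta_i=0$ we obtain
\[
\dot\theta_i=\omega_i\sum_jp_js_j-p_is_i,\qquad \omega_i=\frac{p_i/\sigma_i}{\sum_jp_j/\sigma_j}\le\frac{\varsigma p_i}{P}.
\]
Hence $\sum_i|\dot\theta_i|\le2T\delta$ and $|\dot\theta_i|\le2\varsigma p_i\delta$. Moreover, $\dot p_i=-t_i\dot\theta_i$. Treating the indices with $|t_i|\le T$ and with $|t_i|>T$ separately, and using that $t\phi(t)$ decreases for $t\ge1$, we get
\[
\sum_i|\dot p_i|\le2T^2\delta+2\varsigma\delta\,\frac{T\phi(T)}{\alpha}\le(2T^2+T)\delta .
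\]
Finally,
\[
g(\mu)-g(\hat\mu)=\sum_i(p_i-\hat p_i)b^i-\sum_i(\theta_i-\hat\theta_i)(\hat\mu^i-\mu^\circ)-\sum_i\theta_i(\mu^i-\hat\mu^i).
\]
Since $\|b^i\|_{\Sigma^i}=1$ and $\|\cdot\|_A\le\sqrt Q\,\|\cdot\|_{\Sigma^i}$, this vector has norm at most $(2T^2+3T+1)\sqrt Q\,\delta$.
\end{proof}

\begin{prop}\label{p:upper}
On every instance, the update \eqref{e:cf} has factor
\[
1+144\ln^2(\varsigma/\alpha)\,\min\Big\{m\kappa,\ \frac1{\tau\rho_{\min}}\Big\}.
\]
\end{prop}
\begin{proof}
Let $\mu^*$ be optimal and $z=g(\hat\mu)-g(\mu^*)$. Write $F^*=f^2+V(\mu^*)$, where $f^2$ is the first term of \eqref{e:F}. Adding $z$ to every view gives a point $\mu'\in\mathcal A$ with $g(\mu')=g(\mu^*)$. Proposition~\ref{p:lip} with $A=\Sigma^j$, $\mu^\circ=\hat\mu^j$ and $Q=\kappa$ yields
\[
F(\mu_{\rm cf})\le F(\mu')=f^2+\sum_j\|z\|^2_{\Sigma^j}\le f^2+36T^4m\kappa\,V(\mu^*).
\]
For $\tau>0$, equation \eqref{e:cov} shows that we may also take $A=\hat\Sigma$, $\mu^\circ=\bar\mu$ and $Q=1/\rho_{\min}$. Then
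\[
F(\mu_{\rm cf})\le F(\hat\mu)\le\Big(f+6T^2\sqrt{\frac{V(\mu^*)}{\tau\rho_{\min}}}\Big)^2\le\Big(1+\frac{36T^4}{\tau\rho_{\min}}\Big)F^*. \qedhere
\]
\end{proof}

The comparison point $\mu'$ is a pure shift of location, as in \citet{pp}. The next section shows that, in the worst case, neither a continuous nor a polynomial-time update can depend on $\kappa$ much better than this shift does.

\section{Lower Bounds on the Approximation Factor}\label{s:lower}

\subsection{One-Factor Instances}

All our examples have the following form. Let the columns of $B$ be a basis of the vectors orthogonal to $\bar x$, and write $r=Me+B\xi$, where $M=r^T\bar x$ and $\xi\in\R^{n-1}$. Unless stated otherwise, $\bar x=e/n$ and $B$ has columns $e_j-e_1$, $j\ge2$. Under the views, in regime $i$,
\[
M\sim\mathrm N(\hat\nu_i,1),\qquad \xi=c^i+\beta^iM+\zeta,\qquad \zeta\sim\mathrm N(0,D^i)\text{ independent of }M .
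\]
Such an instance has $\varsigma=1$. Let $C$ be the covariance matrix of $\xi$ under the views. A candidate $\mu$ replaces $\hat\nu_i$ by $\nu_i$ and $c^i$ by $c^i+w^i$. Put $u_i=\Phi(t_i)$, and define $h$ on $(0,1)$ by $h(\Phi(t))=\phi(t)+t\Phi(t)$. The contribution of regime $i$ to $\E[M\mid\text{tail}]$ is
\[
v_i=\theta_i\nu_i-p_i=\frac{\rho_i}{\alpha}\big(qu_i-h(u_i)\big).
\]

\begin{prop}\label{p:factor}
For fixed $\nu$, the minimum of $F$ over the $w^i$ is
\begin{equation}\label{e:G}
G(\nu)=\|\nu-\hat\nu\|^2+\|R\|_W^2,\qquad R=\sum_i(\theta_ic^i+v_i\beta^i),\qquad W=\tau C+\sum_i\theta_i^2D^i .
\end{equation}
At the minimizer, $\bar\xi:=\E[\xi\mid\mathrm{tail}]$ equals $\tau CW^{-1}R$. If all $D^i=I$, then
\begin{equation}\label{e:kappa}
\sqrt\kappa\le\max_{i,j}\big\{(1+\|\beta^i-\beta^j\|)(1+|\hat\nu_i|+|\hat\nu_j|)+\|c^i-c^j\|\big\}.
\end{equation}
\end{prop}
\begin{proof}
The norms in \eqref{e:F} are invariant under linear changes of coordinates. In the coordinates $(M,\xi-\beta^iM)$, we see that $\|\mu^i-\hat\mu^i\|_{\Sigma^i}^2=(\nu_i-\hat\nu_i)^2+\|w^i\|^2_{D^i}$. In the coordinates $(M,\xi)$, the variable $\lambda$ moves only the first entry of $g$, so minimizing over it leaves $\|\bar\xi\|_C^2/\tau$. Here $\bar\xi=R+\sum_i\theta_iw^i$. The optimal choice is therefore $w^i=-\theta_iD^iW^{-1}R$, which gives the first two claims.

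For \eqref{e:kappa}, use the coordinates $(M,\xi-\beta^jM)$. Regime $j$ then has identity covariance. Regime $i$ has covariance $LL^T$ with $\|L\|\le1+\|\beta^i-\beta^j\|$, and the two means differ by $(\hat\nu_i-\hat\nu_j,\ c^i-c^j+(\beta^i-\beta^j)\hat\nu_i)$.
\end{proof}

We will use two observations. First, since $\sum_i\theta_i=1$, any affine function of the $\theta_i$ and $v_i$ can be made a coordinate of $R$. Second, any $u\in(0,1)^m$ with $\sum_i\rho_iu_i=\alpha$ is realized, with $q=0$, by $\nu_i=-\Phi^{-1}(u_i)$. In that case $\nu_i^2\le2\ln(1/u_i)$ whenever $u_i\le1/2$.

\subsection{Continuous Updates}

A nearest point in a nonconvex set often cannot be chosen continuously; see \citet{kkv} for this effect in neural network approximation. The following example measures it in the two-regime model of \citet{kc}.

\begin{prop}\label{p:cont}
Let $m=n=2$, and fix $\alpha,\rho_1,\rho_2$. There is a constant $\gamma_0>0$ with the following property. For all sufficiently large $\kappa_0$ and all $\tau\ge0$, there are covariance matrices with $\varsigma=1$ and a segment of views, all of contrast at most $\kappa_0$, on which no continuous update has factor below $\gamma_0\min\{\kappa_0,1/\tau\}$.
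\end{prop}
\begin{proof}
For $K\ge1$, take $D^1=D^2=1$, $c^1=c^2=K$, $\beta^1=K/\rho_1$ and $\beta^2=-K/\rho_2$. Then
\[
R=K\Big(1+\frac{q(u_1-u_2)-h(u_1)+h(u_2)}{\alpha}\Big).
\]
On the line $\nu_1=\nu_2$ we have $R=K$. Off this line $u_1\ne u_2$, and a common shift of $\nu_1$ and $\nu_2$ changes $q$ but not $u$, so it can make $R$ vanish. Hence $R$ has a zero $\nu^+$ with $\nu_1-\nu_2=1$ and a zero $\nu^-$ with $\nu_1-\nu_2=-1$. These points depend only on $\alpha$ and $\rho$, as do the implied constants below.

Let $\hat\nu$ run over the segment from $\nu^-$ to $\nu^+$. The matrices $\Sigma^i$ stay fixed. Throughout, $F^*\le G(\nu^+)=O(1)$, $C=O(K^2)$, and $\kappa=O(K^2)$ by \eqref{e:kappa}. At both endpoints $F^*=0$, so an update with a finite factor returns the views there. If the update is continuous, its output therefore satisfies $\nu_1=\nu_2$ at some point of the segment. At that point, \eqref{e:G} gives
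\[
F\ge\frac{K^2}{1+\tau C}=\Omega\big(\min\{K^2,1/\tau\}\big).
\]
It remains to take $K^2$ equal to a small constant times $\kappa_0$.
\end{proof}

Together with Proposition~\ref{p:upper}, this proves the second result of the introduction. It also shows that the minimizer of \eqref{e:F} cannot be chosen continuously when $\kappa_0$ and $1/\tau$ are large. The bound is unconditional and applies to every continuous formula, whichever special functions it uses.

\subsection{Polynomial-Time Updates}\label{s:np}

From now on, instances have rational data. Forcing binary values through a strictly convex equation is a standard device \citep{sahni}. Here the convexity is supplied by the normal tail itself. At $u=\Phi(t)$ we have
\[
h'(u)=\frac{\Phi(t)}{\phi(t)},\qquad h''(u)=\frac{\phi(t)+t\Phi(t)}{\phi(t)^2}.
\]
Thus $0<h'<2$ on $(0,1/2]$. The function $h''$ is positive and tends to infinity at both ends of $(0,1)$, so it is bounded below by a constant $h_0>0$.

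\begin{prop}\label{p:np}
Fix a rational $\tau\ge0$ and constants $\epsilon\in(0,1)$ and $s\ge0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time update has factor $(mn\ln(1/\alpha))^{s}\kappa^{1-\epsilon}$. This remains true when $\varsigma=1$, $\alpha<\rho_{\min}$, and all data are ratios of polynomially bounded integers.
\end{prop}
\begin{proof}
We reduce from Exact Cover, which is NP-complete \citep{karp}: given sets $U_1,\dots,U_k\subseteq U$, decide whether some of them partition $U$. Let $N=k+1+|U|$, which we may assume to be large. Let $K\ge N^{10}$ be a fixed power of $N$, and let $\alpha=K^{-3}$.

\emph{Construction.} There are $k+1$ rare regimes $1,\dots,k+1$, each with $\rho_i=2\alpha$, and one regime $0$ with the remaining probability $\rho_0\ge1/2$. Take $\hat\nu=0$ and all $D^i=I$. For $i\ge1$ we have $\theta_i=2u_i$, and we put $y_i=8Nu_i-1$. Let $\ell$ be the affine function that agrees with $h$ at $1/(8N)$ and $2/(8N)$. Its coefficients are $O(1)$, and the remainder formula for linear interpolation gives
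\begin{equation}\label{e:chord}
|\ell(u_i)-h(u_i)|\ge\frac{h_0}{128N^2}\,|y_i(y_i-1)|\qquad\text{for all }u_i\in(0,1).
\end{equation}
The coordinates of $R$ are $K$ times the following functions:
\begin{equation}\label{e:system}
\begin{aligned}
&v_i/2+\ell(u_i)=qu_i+\ell(u_i)-h(u_i), && i=1,\dots,k+1,\\
&y_{k+1},\\
&\textstyle\sum_{i\le k:\,j\in U_i}y_i-1, && j\in U .
\end{aligned}
\end{equation}
In forming $R$, we round the two coefficients of $\ell$ to rationals so that $\ell$ changes by at most $1/(KN)$ on $[0,1]$. This takes polynomial time.

We have $m,n=O(N)$ and $\beta^0=0$, and all entries of the $c^i$ and $\beta^i$ are $O(KN)$. Hence $\kappa\le K^2N^4$ by \eqref{e:kappa}. Also $C\succeq I$, and
\begin{equation}\label{e:C}
\|C-I\|\le\sum_{i\ge1}\rho_i\big(\|c^i-c^0\|^2+\|\beta^i\|^2\big)=O(\alpha K^2N^4)=o(1).
\end{equation}
In particular, $(\tau+\theta_0^2)I\preceq W\preceq(1+2\tau)I$.

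\emph{An exact cover gives a cheap solution.} Let $y$ be the incidence vector of the cover, with $y_{k+1}=0$, and let $q=0$. Then $\theta_i\le1/(2N)$ for $i\ge1$. Thus $\theta_0\in[1/2,1)$ and $u_0=\alpha\theta_0/\rho_0\in[\alpha/2,2\alpha]$. The functions \eqref{e:system} vanish, so $\|R\|\le1$ after the rounding of $\ell$. Since $\|\nu\|^2=O(N\ln N)$, we get $F^*=O(N\ln N)$.

\emph{A cheap solution gives an exact cover.} Suppose that $F(\mu)\le K^2N^{-11}$. Then $\|R\|^2\le(1+2\tau)K^2N^{-11}$, so each function in \eqref{e:system} is at most $N^{-5}$ in absolute value. From $|y_{k+1}|\le N^{-5}$ and the bound on $h'$, we get $\ell(u_{k+1})-h(u_{k+1})=O(N^{-5})$ and $u_{k+1}\ge1/(16N)$. The first line of \eqref{e:system} for $i=k+1$ then gives $q=O(N^{-4})$. For the other $i$, the same line gives $\ell(u_i)-h(u_i)=O(N^{-4})$. By \eqref{e:chord}, each $y_i$ is within $O(N^{-2})$ of $0$ or $1$. By the last line of \eqref{e:system}, the sets with $y_i$ near $1$ partition $U$. They are the sets with the smallest $\nu_i$, so they can be found by sorting the $\nu_i$ and testing every prefix.

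Finally, choose $K$ so that $K^{2\epsilon}\ge N^{3s+17}$. If an exact cover exists, an update with the stated factor returns $\mu$ with $F(\mu)\le N^{3s}(K^2N^4)^{1-\epsilon}N^2\le K^2N^{-11}$, and so it reveals an exact cover.
\end{proof}

We note that rare regimes are unavoidable in this statement when $\tau>0$ is fixed, because of the term $1/(\tau\rho_{\min})$ in Proposition~\ref{p:upper}.

\subsection{The Exact Black-Litterman Portfolio}

An investor needs the final portfolio and not the means. One might hope that the portfolio is easier to approximate, but this is not the case.

\begin{prop}\label{p:port}
Fix a rational $\tau>0$. It is NP-hard to distinguish instances in which every exact BL portfolio has $x_1\ge0.99$ from instances in which every exact BL portfolio has $x_2\ge0.99$. This remains true when $\varsigma=1$ and $\alpha<\rho_{\min}$.
\end{prop}
\begin{proof}
Add the set $U$ itself to an Exact Cover instance, and call it $U_k$. Apply the previous construction with $K=N^{10}$, and give $R$ one more coordinate,
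\[
R_*=N(10y_k-1).
\]
Estimate \eqref{e:C} is unaffected. The cover $\{U_k\}$ shows that $F^*=O(N^2)$. Hence every optimal $\mu$ has $\|R\|=O(N)$, and its $y$ is within $o(1)$ of an exact cover in each entry.

If the original instance has no exact cover, then $y_k=1+o(1)$ and $R_*=(9+o(1))N$. If it has one, then
\[
F^*\le\frac{(1+o(1))N^2}{\tau+1/4}\le\frac{(4+o(1))N^2}{\tau+1},
\]
whereas $y_k=1+o(1)$ would cost at least $(81-o(1))N^2/(\tau+1)$. So in this case $y_k=o(1)$ and $R_*=-(1+o(1))N$. By Proposition~\ref{p:factor} and \eqref{e:C},
\[
\bar\xi=\frac{\tau}{\tau+\|\theta\|^2}\,R+o(N).
\]
Thus $\|\bar\xi\|=O(N)$, and the coordinate $\bar\xi_*$ has order $N$ and the sign of $R_*$.

None of this depends on $B$. We now give $\xi_*$ the column $\eta(e_2-e_1)$, and the other coordinates the columns $(\eta/N)(e_j-e_1)$, $j\ge3$, where $\eta>0$ is chosen below. Then $B\bar\xi=\eta\bar\xi_*(e_2-e_1)+o(\eta N)$. The first entry of $B\bar\xi$ therefore exceeds all others by at least $\eta$ if the original instance has an exact cover. Otherwise, the second entry does.

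A portfolio $x$ has return $M+Y$ with $Y=x^TB\xi$. We claim that
\begin{equation}\label{e:lin}
0\le\CVaR_\alpha(M+Y)-\CVaR_\alpha(M)+x^TB\bar\xi\le\frac2\alpha\,(\E\,Y^2)^{2/3}.
\end{equation}
The left inequality is convexity. For the right one, take $s=q$ in \eqref{e:ru} and use
\[
(q-M-Y)_+\le(q-M)_+-Y\,1_{\{M\le q\}}+|Y|\,1_{\{|q-M|\le|Y|\}}.
\]
The density of $M$ is below $1/2$, so the last term has expectation at most $\delta^2+\E\,Y^2/\delta$ for every $\delta>0$. Taking $\delta^3=\E\,Y^2$ proves \eqref{e:lin}.

At an optimal $\mu$, the vectors $\nu$ and $w^i$ have norm $O(N)$, so $\E\,Y^2\le\eta^2N^{O(1)}$ for all portfolios. We can thus choose $\eta$ as a fixed power of $1/N$ for which the right side of \eqref{e:lin} is at most $\eta/100$. A portfolio that puts less than $0.99$ in the asset with the largest entry of $B\bar\xi$ then has a larger CVaR than that asset alone.
\end{proof}

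The assets in this construction are highly correlated. The result concerns the portfolio weights, and does not assert a large difference in risk.

\section{A Fixed Number of Regimes}\label{s:fixed}

\subsection{Solving the Exact Problem}

All the nonlinearity of \eqref{e:F} lies in $\nu$ and $q$, so a few regimes should be tractable for any number of assets. We use the following result of \citet{renegar}: the real solvability of $s$ polynomial inequalities of degree at most $d$ in $k$ variables, with $b$-bit integer coefficients, can be decided in time $(sd)^{O(k)}b^{O(1)}$.

\begin{prop}\label{p:alg}
Given an instance of length $\mathcal L$ with $\tau>0$, and $\varepsilon\in(0,1)$ a power of two, one can compute $F^*$ within $\varepsilon$, and a rational $\mu$ with $F(\mu)\le F^*+\varepsilon$, in time $(\mathcal L+\log(1/\varepsilon))^{O(m)}$.
\end{prop}
\begin{proof}
Here ``poly'' denotes a polynomial in $\mathcal L+\log(1/\varepsilon)$. We have $F^*\le F(\hat\mu)\le\Gamma$ for some $\Gamma=2^{\rm poly}$. The set $\mathcal B=\{\mu:V(\mu)\le\Gamma+2\}$ lies in a box of side $2^{\rm poly}$. The derivative bounds in the proof of Proposition~\ref{p:lip} hold along every segment, so $F$ has Lipschitz constant $2^{\rm poly}$ on this box.

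Formula \eqref{e:grad} involves the cdf and the pdf of $\mathrm N(0,\sigma_i^2)$ at $q-\nu_i$, with rational coefficients. For $\delta=2^{-\rm poly}$, each of these functions is approximated within $\delta$ on all of $\R$ by a function with three pieces: a constant, a Taylor polynomial of degree poly with rounded coefficients, and another constant. Substitute these approximations in $F$ and replace $q$ by a variable $q'$. Call the result $\tilde F(\mu,q')$. Require that the approximate cdf of the mixture at $q'$ be within $\delta$ of $\alpha$.

The true quantile is feasible. For any feasible $q'$, the numbers $t_i'=(q'-\nu_i)/\sigma_i$ satisfy
\[
\sum_i\rho_i|\Phi(t_i')-\Phi(t_i)|\le2\delta,\qquad|\phi(t_i')-\phi(t_i)|\le|\Phi(t_i')-\Phi(t_i)|^{1/2}.
\]
The first inequality holds because all the differences have the same sign. The second is the Cauchy-Schwarz inequality applied to $\int t\phi(t)\,dt$. We can therefore choose $\delta$ so that $|\tilde F-F|\le\varepsilon/8$ on $\mathcal B$. Outside $\mathcal B$, both functions exceed $\Gamma+2$.

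For fixed $(\nu,q')$, minimizing $\tilde F$ subject to $\bar x^T\mu^i=\nu_i$ is a strictly convex quadratic program, which amounts to a nonsingular linear system. Consider each of the $3^m$ choices of pieces. By Cramer's rule, the minimizer $\mu(\nu,q')$ and the minimum are rational functions of $m+1$ variables, with degree and coefficient length poly. Interpolation of the determinants computes them in time ${\rm poly}^{O(m)}$. Renegar's algorithm and bisection then give $\inf\tilde F$ within $\varepsilon/8$.

Next, add the constraint that $\tilde F$ be at most a rational number that exceeds $\inf\tilde F$ by at most $\varepsilon/4$, and bisect successively on the coordinates of $\mu(\nu,q')$. This gives a box of side $2^{-\rm poly}$ that contains a point with $F\le F^*+\varepsilon/2$. By the Lipschitz bound, the center of a small enough box has $F\le F^*+\varepsilon$.
\end{proof}

In particular, the two-regime problem of \citet{kc} can be solved to high accuracy in polynomial time without a surrogate.

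\subsection{Optimality of the Exponent}

Deciding whether an $N$-vertex graph has a $k$-clique is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$ \citep{chkx}. We transfer this bound by making $G$ an expected cost under a random rounding of $\theta$. The rounding is based on the multivariate logistic distribution \citep{ma}.

\begin{prop}\label{p:eth}
Fix a rational $\tau\ge0$. Computing $F^*$ within additive error $1$, from data in binary, is W[1]-hard with parameter $m$. Under ETH, it cannot be done in time $f(m)\mathcal L^{o(m)}$ for any computable $f$. This remains true when $\varsigma=1$ and $\alpha<\rho_{\min}$.
\end{prop}
\begin{proof}
Consider a graph on $\{1,\dots,N\}$, with $N$ large and $2\le k\le N$. Let
\[
\Lambda=4N,\quad K=N^2,\quad\epsilon=N^{-9},\quad\alpha=\Lambda^{-5N},\quad A_1=0,\quad A_a=\Lambda^{2a}\ \ (2\le a\le N).
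\]
We use regimes $0,\dots,k+1$ with probabilities as in Section~\ref{s:np}, with $\hat\nu=0$ and all $\beta^i=0$. Thus $m=k+2$.

\emph{Rounding.} Let $Z_1,\dots,Z_{k+1}$ be independent standard exponential random variables. For $i\le k$, let the vertex $X_i$ be the largest $a$ such that $\theta_{k+1}^2Z_i>A_a^2\theta_i^2Z_{k+1}$. Conditioning on $Z_{k+1}$ gives, for $i\ne j$,
\[
P_{ijab}:=\mathrm P(X_i\ge a,\ X_j\ge b)=\frac{\theta_{k+1}^2}{d_{ijab}},\qquad d_{ijab}:=\theta_{k+1}^2+A_a^2\theta_i^2+A_b^2\theta_j^2 .
\]
Call a pair of vertices \emph{bad} if they are equal or nonadjacent. Taking differences in both arguments, we can write the indicator that $(a',b')$ is bad as $\sum_{a\le a',\,b\le b'}\chi_{ab}$, with integers $\chi_{ab}\in[-2,2]$. The expected number of bad pairs among $X_1,\dots,X_k$ is therefore
\[
H(\theta)=\sum_{i<j}\sum_{a,b}\chi_{ab}P_{ijab}.
\]

\emph{Construction.} For each $i<j\le k$ and each $a,b$, give $R$ a group of coordinates: $2+\chi_{ab}$ copies of $K\theta_{k+1}$, two copies of $KA_a\theta_i$, and two copies of $KA_b\theta_j$. The matrices $D^i$ are diagonal. For the coordinates of this group, the entry is $1+\epsilon$ in regime $k+1$, $A_a^2+\epsilon$ in regime $i$, $A_b^2+\epsilon$ in regime $j$, and $\epsilon$ in all other regimes. Add a last coordinate $\theta_{k+1}-1/2$, with entry $\epsilon$ in every regime. The instance has length polynomial in $N$.

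By the choice of $\alpha$,
\[
C\preceq\sum_i\rho_i\big(D^i+(c^i-c^0)(c^i-c^0)^T\big)\preceq2\epsilon I .
\]
Let $W_0$ be the diagonal matrix with entry $d_{ijab}$ on each group and $0$ in the last coordinate. Then
\begin{equation}\label{e:W0}
W_0+\epsilon\|\theta\|^2I\preceq W\preceq W_0+(1+2\tau)\epsilon I .
\end{equation}
The squares of the coordinates of one group, divided by $d_{ijab}$, sum to $K^2(2+\chi_{ab}P_{ijab})$. Over all groups they sum to $K^2(J+H(\theta))$, where $J=k(k-1)N^2\le N^4$.

\emph{There is a clique $a_1,\dots,a_k$.} Take $\theta_{k+1}=1/2$, $\theta_i=\Lambda^{-2a_i-1}/2$ for $1\le i\le k$, and $q=0$. Then $\theta_0\in[1/4,1/2]$ and $\|\nu\|^2=O(N^2\ln N)=o(K^2)$. We have $X_i=a_i$ unless $Z_i/Z_{k+1}\notin(\Lambda^{-2},\Lambda^2]$, an event of probability at most $2\Lambda^{-2}$. Hence $H(\theta)\le2N^2\Lambda^{-2}=1/8$. The last coordinate of $R$ vanishes, so \eqref{e:G} and \eqref{e:W0} give $F^*\le K^2(J+1/4)$.

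\emph{There is no clique.} Every outcome of the rounding has a bad pair, so $H(\theta)\ge1$ for all $\theta$. If $\theta_{k+1}<1/4$, the last coordinate and \eqref{e:W0} give $G\ge N^9/(16(1+2\tau))>K^2(J+1)$. Otherwise all $d_{ijab}\ge1/16$, and
\[
G\ge\frac{K^2(J+1)}{1+16(1+2\tau)\epsilon}\ge K^2(J+3/4).
\]
The two cases are separated by $K^2/2>2$, so an estimate of $F^*$ within $1$ decides between them.
\end{proof}

\section{Conclusion}\label{s:end}

In this paper, we examined how far the BL update for normal mixtures can be improved. The surrogate can be dropped without giving up a closed form, and doing so restores the market equilibrium and yields a factor linear in the contrast, up to logarithmic terms. Continuous updates cannot improve this order when the equilibrium is strongly trusted. Polynomial-time updates cannot improve its exponent when the number of regimes is unrestricted, unless $\mathrm P=\mathrm{NP}$. With few regimes, the exact problem is tractable at the price of continuity.

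These are worst-case statements about the inverse problem, and they make no claim about out-of-sample performance. We have not optimized the constants or tested the update \eqref{e:cf} on market data. When the volatility ratio is unbounded, a gap of order $\ln^2\kappa$ remains between our upper and lower bounds for two regimes.

\end{document}
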